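# A Short Proof of the Lifted Width Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Taghipour, Davis and Blockeel showed that a first-order decomposition tree admits lifted inference if no atom in its clusters has more than one logical variable, and they bounded the cost in terms of the tree's lifted width. Their proof relies on the correctness of the rewriting operators of lifted variable elimination. We give a proof that does not use this theory. Renaming objects is an automorphism of the ground decomposition tree, so ordinary variable elimination on that tree computes the same numbers many times. Collecting equal terms in its sums and equal factors in its products yields both results, with a hidden constant that is independent of the tree.

## 1 Introduction

A relational probabilistic model repeats a few factors over many objects. Lifted inference uses this repetition to avoid working object by object [11]. Lifted variable elimination (LVE) does so by solving identical subproblems once and by replacing assignments with histograms [5, 8, 11, 13, 15].

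The cost of propositional variable elimination (VE) is governed by the width of a decomposition tree, or *dtree* [4, 6]. Taghipour, Davis and Blockeel [14] introduced the first-order counterpart, the *FO-dtree*. They gave a structural condition under which such a tree has a lifted solution, and they bounded the cost of that solution by the *lifted width*. Later analyses of lifted junction trees build on this bound [2, 7].

Their argument, however, leaves most of the work to earlier papers. It treats each cluster as a parfactor and invokes counting conversion in a generalized form [8, 13], on top of lifted multiplication and sum-out [5, 15]. A complete verification must establish these rewriting rules and check that their preconditions hold at every node.

In this paper we derive the results directly from the VE recurrence. First, we observe that the recurrence is invariant under renaming objects. Second, we deduce that its tables depend only on histograms. Third, we obtain all the lifted operations by collecting equal terms and equal factors. Fourth, we count the terms that remain. No result on lifted inference is assumed.

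The ingredients have precedents. Exponentiation is due to Poole [11], and counting to de Salvo Braz et al. [5] and Milch et al. [8]. Renaming automorphisms were studied in [3, 9]. Two works are closest to ours. Poole, Bacchus and Kisynski [12] keep one joint histogram per domain in a lifted search algorithm, which they justify by comparison with ground search. Niepert and Van den Broeck [10] prove liftability of monadic and two-variable models by evaluating one assignment per orbit. Special cases of our formulas also appear in two-variable model counting [1, 17]. Our contribution is to apply the orbit argument at every node of an FO-dtree, where it replaces the operator theory and gives the full width bound.

## 2 Background

Following [14], we abbreviate logical variable to *logvar* and random variable to *randvar*.

### 2.1 Parfactor models

Each ground atom is a randvar, whose predicate determines a finite range of at least two values. An atom containing logvars is a *parametrized randvar* (PRV) and stands for the set of its instances. A *parfactor* $\phi(A_1,\dots,A_l)\mid C$ stands for one factor per substitution of objects for logvars that satisfies the inequalities $C$.

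As in [14], models are in the normal form of [12]. Any two logvar domains are equal or disjoint, constants named in the model have been split off from the domains, and the logvars of a parfactor take distinct values.

The task is to compute $Z$, the sum over all assignments of the product of all factors. The marginal of a named randvar is a ratio of two such sums. Both use the same tree, since fixing the randvar's value only sets some entries of the potentials to zero.

### 2.2 Inference on a dtree

A dtree is a rooted tree whose leaves are the factors. The *context* of a node $t$ consists of the randvars that occur both in a leaf under $t$ and in a leaf not under $t$. The *cluster* of a leaf consists of its randvars, and the cluster of an internal node is the union of its children's contexts. This is the usual union of cutset and context [4]: a randvar under $t$ belongs to it exactly when it occurs under two children or also occurs outside $t$.

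VE computes a *potential* $p_t$ on each cluster and a *message* $m_t$ on each context:

$$
p_t=\prod_{c\text{ child of }t} m_c,
\qquad\qquad
m_t=\sum_{\mathit{cluster}(t)\setminus \mathit{context}(t)} p_t . \tag{1}
$$

At a leaf, $p_t$ is the leaf's factor. A randvar summed out at a node occurs nowhere outside its subtree. By distributivity and induction, $m_t$ is therefore the product of the factors under $t$, summed over their randvars outside $\mathit{context}(t)$. In particular, the message of the root is $Z$.

## 3 First-order decomposition trees

This section recalls FO-dtrees and proves the one property of them that we need.

### 3.1 Structure

**Definition 1 (FO-dtree [14]).** An FO-dtree is a rooted tree with factors at its leaves, in which some internal nodes are *DPG nodes* (decomposition into partial groundings). A DPG node $T$ introduces $k\ge1$ *representative objects* $\mathbf x=\{x_1,\dots,x_k\}$ for one domain, and has a single child $T_{\mathbf x}$. If $k\ge2$, then $T_{\mathbf x}$ has $k!$ children, obtained from one subtree by the $k!$ permutations of $\mathbf x$. Apart from named constants, a leaf mentions exactly the representative objects introduced above it.

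**Semantics.** The *ground dtree* is obtained by expanding DPG nodes from the top down. Call a domain object *free* at a node if it was not selected at a proper ancestor. A DPG node $t$ receives one child $t_S$ for each selection of a $k$-subset $S$ of the free objects of its domain. This child is a copy of $T_{\mathbf x}$ with $S$ in place of $\mathbf x$. For $k\ge2$, the children of $t_S$ correspond to the orderings of $S$.

Number the objects of each domain, and let every DPG node use its $k$ lowest free objects as representatives. Each node $T$ of the FO-dtree is then a particular node of the ground dtree, with a context, a cluster, a potential and a message. We write $D_T$ for the interval of objects of domain $D$ that are free at $T$.

### 3.2 Properties

A *renaming* $\pi$ permutes each domain and fixes the named constants. It acts on randvars through their arguments, and on assignments by $(\pi a)(\pi V)=a(V)$.

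**Lemma 1.** *Every renaming $\pi$ induces an automorphism $t\mapsto\pi t$ of the ground dtree that carries contexts to contexts and clusters to clusters, with*

$$p_{\pi t}(\pi a)=p_t(a),\qquad m_{\pi t}(\pi a)=m_t(a).$$

*If $\pi$ moves only objects free at $t$, then $\pi t=t$. If moreover $t$ is a DPG node, then $\pi t_S=t_{\pi S}$.*

*Proof.* A ground node is specified by the choices on its path from the root. Each choice is a subset of the free objects, an ordering of the subset just chosen, or the index of an ordinary child. Apply $\pi$ to the subsets and orderings. This is a bijection on nodes that preserves the parent relation and has the last two properties claimed. It sends a leaf $\phi(V_1,\dots,V_l)$ to a leaf $\phi(\pi V_1,\dots,\pi V_l)$. Contexts, clusters and (1) are defined from the tree and its leaves alone, so they are carried along. $\Box$

In particular, permuting the objects free at $T$ preserves its cluster and its context. Each is thus a disjoint union of *ground randvars*, which mention no free object, and PRVs whose logvars range over distinct free objects. These lists are the first-order cluster and context of $T$. Every PRV of the cluster lies wholly inside or wholly outside the context.

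**Example 1.** Take $\phi(Q(X),R(X),F(X,Y),Q(Y))\mid X\ne Y$, with Boolean predicates and $n\ge3$ objects. One FO-dtree is a path consisting of a DPG node for $x$, a DPG node for $y$, and the leaf. The root has cluster $\{Q(X)\}$. The middle node has cluster $\{Q(x),R(x),Q(Y)\}$, where $Y\neq x$, and its context omits $R(x)$.

## 4 Liftable FO-dtrees

An FO-dtree is *liftable* if every PRV in its clusters has a single logvar. Such a PRV is a set $\{P(y):y\in D_T\}$. Here $P(y)$ may contain constants, representative objects or repetitions of $y$, as in $F(x,y)$ or $F(y,y)$. Atoms that are not in a cluster are unrestricted.

**Counting.** Partition the PRVs of a cluster into *blocks*, each over one domain. An assignment gives every free object $y$ of that domain a tuple, namely the values $P(y)$ for the PRVs $P$ in the block. The *counting randvar* of the block is the histogram of these tuples. The *key* of an assignment consists of the values of the ground randvars and the histograms of all blocks.

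**Definition 2 (Counted FO-dtree).** A liftable FO-dtree with such a partition at every node is *counted* if the tuples in each block are interchangeable, that is, if each $p_T(a)$ depends only on the key of $a$.

Several blocks may share a domain, and different nodes may group their PRVs differently. A solution is *domain-lifted* if it runs in time polynomial in the domain sizes [16].

**Theorem 1.** *Every liftable FO-dtree can be counted, and has a domain-lifted inference solution.*

*Proof sketch.* With one block per domain, assignments with equal keys differ by a renaming, so Lemma 1 applies. The next section supplies the solution. The full proof is in Appendix A. $\Box$

## 5 Lifted inference on a counted tree

We evaluate (1) only at the nodes of the FO-dtree, children first, and store one number per key. Write $p_T[h]$ for the value of $p_T$ on assignments with key $h$. At a leaf, this table is the given factor.

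**Sums: collecting equal terms.** Restricting the blocks to the context defines keys for context assignments. A block with no PRV in the context leaves the single count $|D_T|$, for the empty tuple. A cluster key $h$ determines a context key $h{\downarrow}$. Write $h!$ for the product of the factorials of all histogram counts in $h$.

Fix a context assignment with key $g$, and count its extensions with key $h$. There are none unless $h{\downarrow}=g$. In that case, consider one block and its $g(u)$ objects with context tuple $u$. Exactly $h(u,v)$ of them must receive the values $v$ on the block's remaining PRVs, which can be arranged in $g(u)!/\prod_v h(u,v)!$ ways. Multiplying over all $u$ and all blocks gives $g!/h!$ extensions. Hence the message also depends only on the key:

$$
m_T[g]=\sum_{h:\;h\downarrow=g}\frac{g!}{h!}\;p_T[h]. \tag{2}
$$

One pass over the cluster keys computes the whole message.

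**Products: collecting equal factors.** To find $p_T[h]$, we may evaluate $p_T$ at any assignment with key $h$. Choose the assignment $a$ in which each block gives out its tuples in sorted order. Each $D_T$ then splits into *runs*, the maximal intervals on which all the cluster's PRVs over that domain are constant.

The cluster contains the context of every child, so $a$ determines the value of every child's message. At an ordinary node, we look these values up and multiply them.

At a DPG node, let $I_1,\dots,I_d$ be the runs of its domain. The *profile* of a $k$-subset $S$ is the vector $j=(|S\cap I_1|,\dots,|S\cap I_d|)$, and exactly $\prod_i\binom{|I_i|}{j_i}$ subsets have this profile. Any two of them are related by a renaming that only permutes objects within runs. Such a renaming fixes $T$ and $a$, so by Lemma 1 the two children contribute the same factor to $p_T(a)$.

For each profile $j$ that occurs, pick one subset $S$ with that profile. Let $\pi_j$ carry $S$ to $\mathbf x$ by at most $k$ swaps of free objects. Lemma 1 gives $m_{T_S}(a)=m_{T_{\mathbf x}}(\pi_j a)$, which is an entry of the table already computed for $T_{\mathbf x}$. Thus

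$$
p_T[h]=\prod_{j} m_{T_{\mathbf x}}(\pi_j a)^{\;\prod_i\binom{|I_i|}{j_i}}. \tag{3}
$$

By induction from the leaves, all tables agree with (1), and the root returns $Z$.

**Relation to LVE.** These are the operations that [14] assigns to the tree, in the same order. The product at an ordinary node is lifted multiplication, and (2) is lifted sum-out. If no PRV of the cluster ranges over the DPG node's domain, there is one run, and (3) is the single exponentiation called aggregation. Otherwise (3) is counting conversion.

**Example 2.** In Example 1, the leaf sends $\psi(u,v,u')=\sum_f\phi(u,v,f,u')$. If $Q(x)=u$ and $i$ other objects satisfy $Q$, the middle node sends

$$\mu(u,i)=\sum_v\psi(u,v,1)^i\,\psi(u,v,0)^{n-1-i}.$$

At the root, (3) and (2) give $Z=\sum_{i=0}^n\binom ni\,\mu(1,i-1)^i\,\mu(0,i)^{n-i}$, where factors with exponent zero are omitted.

## 6 Complexity of lifted inference

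**Definition 3 (Lifted width [14]).** A counted FO-dtree has lifted width $(w_g,w_\#)$, where $w_g$ is the maximum number of ground randvars in a cluster and $w_\#$ is the maximum number of blocks in a cluster.

Let $n_T$ be the number of nodes of the FO-dtree and $n$ the largest domain size. Let $n_\#$ be the largest size of a counted domain, and $r_\#$ the largest number of possible tuples in a block. We take $n,n_\#\ge2$, and set $w_\#r_\#=0$ if nothing is counted.

As in [14], arithmetic operations and table accesses have unit cost, and $\exp(w_g)$ denotes an exponential whose base depends only on the largest range size $\rho$. The tree is given with its counted clusters, including the position of each child's context in its parent's cluster.

**Theorem 2.** *LVE on a counted liftable FO-dtree computes $Z$ at cost*

$$O\big(n_T\cdot\log n\cdot\exp(w_g)\cdot n_\#^{\,w_\# r_\#}\big),$$

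*where the implied constant is absolute.*

*Proof sketch.* A cluster has at most $\rho^{w_g}n_\#^{w_\#r_\#}$ keys. The numbers of runs and profiles are bounded independently of the domain sizes, and each power in (3) takes $O(k\log n)$ multiplications. Appendix B gives the full count and shows that the constant is independent of the tree. $\Box$

**Comparison to the original proof.** The proof in [14] works with syntax: each intermediate result must be a parfactor to which the next operator applies. This calls for rules for joint atoms, for logvars constrained to differ, and for atoms that differ by a permutation of their arguments [8, 13, 15]. It also calls for a way to absorb an atom into an existing count, as at the root in Example 2. Here the intermediate results are the functions of ground VE, which are already known to be correct, and (2) and (3) cover all these situations without distinguishing them. Our count also includes every power in (3), whereas [14] charges one exponentiation per table entry.

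## 7 Conclusion

We proved the liftability criterion and the lifted width bound for FO-dtrees from the invariance of ground VE under renaming. The lifted operations arise by writing repeated addition as a multiple and repeated multiplication as a power. The one-logvar condition is what allows assignments to a cluster to be described, up to renaming, by histograms.

## Appendix

This appendix completes the proofs of the two theorems. The proof of Theorem 2 does not use Theorem 1.

### A Proof of Theorem 1

At each node $T$, put all PRVs over the same domain into one block. Let $a$ and $a'$ have the same key. In each $D_T$, every tuple is carried by equally many objects under $a$ and under $a'$. Matching these objects gives a renaming $\pi$ that moves only free objects. It fixes the ground randvars of the cluster, so $\pi a=a'$. By Lemma 1, $p_T(a')=p_T(a)$, and the tree is counted.

The members of a cluster are atoms built from the model's predicates and constants, the representative objects, and at most one logvar. Hence $w_g$, $w_\#$ and $r_\#$ are bounded independently of the domain sizes, and the cost in Theorem 2 is polynomial in those sizes. $\Box$

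### B Proof of Theorem 2

Section 5 proved correctness, so only the cost remains. Put $s=w_\#r_\#$, and set $k=0$ at nodes that are not DPG nodes.

**Keys.** Since $n_\#\ge2$, the number of histograms of a block with $r$ possible tuples is at most

$$
\binom{n_\#+r-1}{r-1}=\prod_{i=1}^{r-1}\Big(1+\frac{n_\#}{i}\Big)
\le n_\#^{\,r}\cdot\frac12\prod_{i=1}^{r-1}\Big(\frac12+\frac1i\Big)
\le\Big(\frac{11}{12}\,n_\#\Big)^{r}.
$$

For the last step, the coefficient of $n_\#^r$ is at most $3/4<(11/12)^3$ when $r\le3$, and each further factor is at most $5/6$. A cluster therefore has at most $K=\rho^{w_g}(11n_\#/12)^s$ keys.

**Profiles.** In the sorted assignment, each block changes its tuple fewer than $r_\#$ times, so a domain has at most $s+1$ runs. The number of profiles is thus at most

$$\binom{k+s}{k}\le 13^k\Big(\frac{13}{12}\Big)^s,$$

where the inequality comes from one term in the expansion of $(\frac1{13}+\frac{12}{13})^{k+s}=1$.

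**One term.** By a *term* we mean a summand of (2), a factor of (3), or a factor at an ordinary node. Store $a$ by its ground values and by the endpoints and tuples of its runs. The assignment $\pi_ja$ differs from $a$ on at most $2k$ objects, so it has $O(s+k+1)$ runs.

Every member of a child's context is a ground randvar of $T$, an instance $P(x_i)$ of a PRV of $T$, or a PRV of $T$ restricted to the child's free objects. The child's key is therefore found by reading values and adding run lengths.

An exponent in (3) is at most $n^k$ and takes $O(s+k)$ operations to compute. Repeated squaring then gives the power in $O(k\log n)$ operations. The weights in (2) use a table of factorials, which is built once in $O(n_\#)$ operations and is needed only if $s\ge1$. Hence a term, including the enumeration of its key and profile, costs

$$O\big((k+1)^c(s+1)^c(w_g+1)^c\log n\big)$$

for an absolute constant $c$.

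**Total.** A node with $e$ children in the FO-dtree has at most $(1+e)\,K\,13^k(13/12)^s$ terms. Up to an absolute constant, its cost is at most

$$
(1+e)\,\log n\cdot n_\#^{\,s}\cdot
\big[(k+1)^c13^k\big]\cdot
\big[(s+1)^c(143/144)^s\big]\cdot
\big[(w_g+1)^c\rho^{w_g}\big].
$$

The three brackets are $O(k!)$, $O(1)$ and $O((2\rho)^{w_g})$, respectively. Finally, the sum of $(1+e)\,k!$ over all nodes is $O(n_T)$, because a node with $k\ge2$ has one child and $k!$ grandchildren. Summing over the nodes gives the stated bound. $\Box$
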